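# Strongly Polynomial Almost-Linear Time Inference in 2-Label MRF-MAP with Small Submodular Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Generic Cuts algorithm of Arora, Banerjee, Kalra and Maheshwari solves 2-label MRF-MAP problems with submodular clique potentials in $O(2^kk^3n|\mathcal C|^2)$ steps, where $n$ is the number of pixels, $\mathcal C$ is the set of cliques and $k$ is the largest clique size. Later algorithms reach almost-linear time for small $k$, but assume polynomially bounded integer potentials. We give a deterministic, strongly polynomial algorithm for arbitrary real-valued submodular potentials. It uses $k^{O(1)}(n+|\mathcal C|)^{1+o(1)}$ arithmetic operations and evaluations of clique potentials, and returns a description of all optimal labelings. The bound is almost linear when $k=(n+|\mathcal C|)^{o(1)}$. The algorithm magnifies the energy gradually and follows it with a flow. Each clique needs attention during only a few magnification phases, and one potential function pays for the flow augmentations at all scales. The result is theoretical, and no experiments are reported.

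**Index Terms**—Markov Random Field (MRF), Higher Order Cliques, Sum of Submodular Functions, Strongly Polynomial Algorithms

## 1 Introduction

Segmentation, restoration and many other labeling tasks are posed as Maximum a Posteriori (MAP) inference in a Markov Random Field (MRF). With two labels, the task is to minimize

$$E(\mathbf l)=\sum_{p\in\mathcal P}D_p(l_p)+\sum_{c\in\mathcal C}W_c(\mathbf l_c),\qquad \mathbf l\in\{0,1\}^{\mathcal P}.\tag{1}$$

Here $\mathcal P$ is a set of $n$ pixels, $D_p$ is a data term, and $W_c$ is the potential of a clique $c$ of at most $k$ pixels. We identify a labeling with the set of pixels labeled 1, and assume that every $W_c$ is a submodular set function. Let $m=n+|\mathcal C|$.

Exact methods for this problem fall into three groups.

- **Combinatorial flow algorithms:** Generic Cuts [1] takes $O(2^kk^3n|\mathcal C|^2)$ steps, whatever the values of the potentials. Fix et al. [3] and Ene, Nguyen and Végh [4] study other augmenting path and push-relabel methods. Their value-independent bounds are also cubic when $k$ is fixed and $|\mathcal C|=\Theta(n)$.
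- **Scaling and continuous algorithms:** Kolmogorov [2] gives a capacity scaling algorithm. Axiotis et al. [5] reduce the problem to maximum flow computations. With the solvers of [6], [7] or [8], their reduction takes almost-linear or near-linear time for fixed $k$ and polynomially bounded integer values. These bounds grow with the precision of the input.
- **General submodular minimization:** These algorithms [9], [10], [11] are strongly polynomial, but they ignore the clique structure and their bounds are far from linear.

Two obstacles stand between these results and a bound that is both almost linear and independent of the values.

- **Scales:** The case $k=2$ is the minimum cut problem with real capacities. The best published strongly polynomial bound that we know for it on general sparse graphs is essentially quadratic [12], [13], [14].
- **Representability:** Some submodular potentials on four pixels cannot be expressed by graph cuts, even with auxiliary nodes [15]. So the problem cannot simply be rewritten, clique by clique, as a minimum cut problem.

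We overcome both.

**Theorem 1.1.** *Let the terms of (1) take finite real values, and let every $W_c$ be submodular and given by an evaluation oracle. A deterministic algorithm finds an optimal labeling with*

$$k^{O(1)}\,m^{1+o(1)}$$

*arithmetic operations, comparisons and oracle calls. It also returns a digraph on $\mathcal P\cup\{s,t\}$ with $O(k^2m)$ arcs such that $S\subseteq\mathcal P$ is optimal if and only if no arc leaves $S\cup\{s\}$. On rational input, all numbers it computes have polynomial size.*

The exponent of $k$ is an absolute constant, and the $o(1)$ term depends only on $m$. For fixed $k$ and $|\mathcal C|=O(n)$, the $O(n^3)$ bound of [1] becomes $n^{1+o(1)}$. If the potentials are given as tables, then $k$ is at most the logarithm of the input size, so the bound is almost linear in the input size for every $k$. Unlike Generic Cuts, the algorithm does not output an exact maximum flow.

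We build on several earlier ideas.

- The dual constraints, their slacks and their reading as a flow follow [1], [2]. Bounding a submodular function by pairwise capacities is due to Devanur et al. [17] and is used in [5].
- Abundant arcs come from strongly polynomial flow algorithms [12]. Relaxing the dual constraints and accumulating precedence arcs both appear in [10].
- Decreasing a barrier along minimum ratio cycles is due to Chen et al. [6]. We use the dynamic data structures of [16], whose algorithm for strong components also contracts edges inside a barrier method.
- The layered rebuilding of Section 5 is modeled on [6], [7].

What we add is a barrier for submodular cliques, a way to increase the scale without visiting most cliques, and a proof that these increases cost almost linear potential in total.

Section 2 sets up the primal dual schema, and Section 3 builds the flow graph. Section 4 relates the cost of increasing the scale to a transshipment problem, which Section 5 solves. Section 6 gives the algorithm and its analysis, and Section 7 concludes. The lemmas are proved in the Appendix.

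## 2 Primal Dual Schema with a Growing Scale

For a vector $y$ we write $y(S)=\sum_{v\in S}y_v$. A subset of a clique $c$ is *proper* if it is neither $\emptyset$ nor $c$. We use the following standard facts [19].

Let $\mathcal L\subseteq2^c$ be a lattice containing $\emptyset$ and $c$, with a maximal chain $\emptyset=S_0\subset\dots\subset S_j=c$. Every member of $\mathcal L$ is a union of the *blocks* $S_i\setminus S_{i-1}$. Let $h$ be submodular on $\mathcal L$ with $h(\emptyset)=0$. Its *greedy vector* $y$ puts $h(S_i)-h(S_{i-1})$ on one element of the $i$th block and 0 on the others. It satisfies $y(S)\le h(S)$ on $\mathcal L$, with equality on the chain.

When $\mathcal L$ is given by precedence arcs, $h$ can be minimized in strongly polynomial time, with $k^{O(1)}$ operations and evaluations [9], [10]. We call this a *local minimization*.

### 2.1 Normalization

Subtract from each $W_c$ the constant $W_c(\emptyset)$ and then a greedy vector, and move that vector into the data terms. This leaves a submodular $f_c\ge0$ with $f_c(\emptyset)=f_c(c)=0$.

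Let $\hat D_p$ be the resulting cost of label 1 at $p$ minus that of label 0. Add two vertices $s,t$. If $\hat D_p\ge0$, add a clique $\{p,t\}$ with value $\hat D_p$ on $\{p\}$. Otherwise add a clique $\{s,p\}$ with value $-\hat D_p$ on $\{s\}$. All other values of these cliques are 0.

There are now $m$ cliques on $V=\mathcal P\cup\{s,t\}$. A *cut* is a set that contains $s$ but not $t$. Up to a constant, (1) asks for the minimum $F^*$ of $F(S)=\sum_cf_c(S\cap c)$ over all cuts.

Put $\chi=\mathbf 1_s-\mathbf 1_t$. Since $F\ge0$, the vector $F^*\chi$ lies in the base polytope of $F$. That polytope is the sum of the base polytopes of the $f_c$ [19]. Hence there are $x_c^*\in\mathbb R^c$ with

$$x_c^*(S)\le f_c(S)\ \ (S\subseteq c),\qquad x_c^*(c)=0,\qquad \sum_cx_c^*=F^*\chi.\tag{2}$$

This optimal dual solution is used only in the analysis.

We assume that $2\le k\le m$ and that $m$ exceeds a suitable constant. Smaller instances are solved by enumeration. Let $M=k^2m$. Let $N=2^J$ be the least power of two above $M^{C}$, for a large absolute constant $C$ fixed in Section 6. Set

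$$U=N^2,\qquad \eta=N^{-2}.$$

### 2.2 Slacks and Abundant Arcs

A *state* has a scale $\theta\ge0$ and a flow value $\lambda$. For each clique it has a vector $x_c\in\mathbb R^c$ with $x_c(c)=0$, an allowance $\rho_c\ge1$, and a set of *abundant arcs* between elements of $c$.

Let $\mathcal L_c$ be the lattice of subsets of $c$ that no abundant arc of $c$ leaves. A cut $S$ is *admissible* if $S\cap c\in\mathcal L_c$ for all $c$. The *slack* of a proper set $S\in\mathcal L_c$ is

$$g_c(S)=\theta f_c(S)-x_c(S)+\rho_c,$$

and $g_c(\emptyset)=g_c(c)=0$. The indicator function of the proper sets is submodular, so $g_c$ is submodular. Slacks of proper sets will always be positive.

For a function $h$ on $\mathcal L_c$ and distinct $u,v\in c$, define

$$h[u,v]=\min\{h(S):S\in\mathcal L_c,\ u\in S,\ v\notin S\}.$$

The pair $(u,v)$ is *open* if such a set exists. Otherwise $h[u,v]=\infty$.

**Lemma 2.1** (cf. [17]). *If $h\ge0$ is submodular on $\mathcal L_c$, then $h(S)\le\sum_{u\in S,\,v\in c\setminus S}h[u,v]$ for every proper $S\in\mathcal L_c$.*

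Define the conservation error and the *gap* by

$$\mathrm{err}=\sum_cx_c-\lambda\chi,\qquad \Delta=\theta F^*+\sum_c\rho_c-\lambda .$$

For a minimum cut $S^*$ these definitions give

$$\Delta=\sum_c\big((\theta f_c-x_c)(S^*\cap c)+\rho_c\big)+\mathrm{err}(S^*).\tag{3}$$

**Lemma 2.2.** *Suppose that all slacks are nonnegative, all minimum cuts are admissible and $\|\mathrm{err}\|_1\le1$. Then $\Delta\ge-1$. If $g_c[u,v]>\Delta+1$, then no minimum cut contains $u$ and omits $v$.*

We shall increase $\theta$ while keeping $\Delta<U-1$. A pair with $g_c[u,v]>U$ can then safely be made abundant. The slacks that remain are polynomially bounded, however large $\theta$ becomes.

## 3 Flow Graph Construction

The flow graph is updated one clique at a time, by an operation called a *refresh*. We write $\bar g_c$ for the slack function at the end of the last refresh of $c$. Only a refresh changes $\mathcal L_c$, and it ensures that

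$$1\le\bar g_c[u,v]\le U\quad\text{for every open pair }(u,v).\tag{4}$$

### 3.1 Gadget, Free Edges and Lengths

The gadget of a clique is the complete graph on it. The flow graph $G$ is the union of the gadgets, with parallel edges kept, together with a *return edge* between $t$ and $s$. It is connected and has at most $M$ vertices and at most $M$ edges.

A flow may use an edge in either direction. We write $\partial\psi$ for the vector of net outflows of a flow $\psi$. *Pushing* an amount $\nu$ from $p$ to $q$ in the gadget of $c$ adds $\nu(\mathbf 1_p-\mathbf 1_q)$ to $x_c$. Pushing $\nu$ from $t$ to $s$ on the return edge adds $\nu$ to $\lambda$. Thus pushing $\psi$ adds $\partial\psi$ to $\mathrm{err}$.

The *width* of an edge $e=pq$ of $c$ is $w_e=\min(\bar g_c[p,q],\bar g_c[q,p])$. The edge is *free* if $w_e=\infty$, that is, if $p$ and $q$ lie in one block. The return edge is also called free. The connected components of the free edges are the *classes*. Each class has a representative vertex, and $s$ represents its own class.

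A free edge has length $\ell_e=N^{-3}$. The length of any other edge is the least power of two that is at least $1/w_e$, and lies in $[1/U,1]$. Put $\|\psi\|=\sum_e\ell_e|\psi_e|$, and let $\|\psi\|^\circ$ be the same sum over the nonfree edges.

Flow on free edges changes no slack, so the algorithm records neither this flow nor $\lambda$. Its stored copy of $x_c$ has the correct sum on every block, which is all that is needed.

### 3.2 Barrier and Prices

Fix a clique with slack function $g$, and let $\mathcal R=\{1,2,4,\dots,2U\}$. For an open pair $(u,v)$, a number $r\in\mathcal R$ and $\omega\in[0,1]$, consider

$$\max\Big\{0,\ \max_{S\in\mathcal L_c,\ u\in S,\ v\notin S}\Big(1-\frac{g(S)}r-\omega|S|\Big)\Big\}.\tag{5}$$

Let $S_{uvr}(\omega)$ be a maximizer, where the option 0 is represented by $\emptyset$. The *barrier* $\phi(g)$ is the integral of (5) over $\omega\in[0,1]$, summed over all open pairs and all $r\in\mathcal R$. Define also

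$$\pi(g)=\sum_{(u,v),\,r}\frac1r\int_0^1\mathbf 1_{S_{uvr}(\omega)}\,d\omega .$$

The sum over $r$ imitates $\log(U/g[u,v])$. The integral is the usual parametric form of quadratic smoothing [20].

The *exact price* of the edge $p\to q$ is $\pi_p-\pi_q$. Its *stored price* is computed at a refresh from $\bar g_c$, with each integral replaced by the average over $\omega\in\{\epsilon,2\epsilon,\dots,1\}$. The parameter $\epsilon$ is fixed in Section 3.4. This takes $O(k^2J/\epsilon)$ local minimizations. Both prices are 0 on free gadget edges.

**Lemma 3.1.**

1. *We have $0\le\phi\le k^2|\mathcal R|$. Raising slacks or shrinking the lattice does not increase $\phi$. If some proper set has slack below 1, then adding 1 to $\rho_c$ lowers $\phi$ by at least $1/(8k)$.*
2. *The vector $\pi$ is the gradient of $\phi$ with respect to $x_c$.*
3. *Stored prices of gadget edges are at most $2k^2$ in absolute value. If $g_c$ and $\bar g_c$ are within a factor $1+\delta\le2$ of each other, then the exact and stored prices of an edge $e$ differ by at most $(32\delta+4\epsilon)k^2\ell_e$.*

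The next lemma is the reason for this choice of barrier. A direction that uses up little slack lowers the barrier in proportion to the length of a flow realizing it. Let $Q=32k^3|\mathcal R|$.

**Lemma 3.2.** *Let $\alpha\ge0$, and let $y\in\mathbb R^c$ satisfy $y(c)=0$ and $y(S)\le\alpha\bar g_c(S)$ on $\mathcal L_c$. Then the gadget of $c$ carries a flow $\psi$ with $\partial\psi=y$ and*

$$\langle\pi(\bar g_c),y\rangle\le Q\alpha-\|\psi\|^\circ/Q.$$

Let $\beta$ be the largest power of two that is at most $1/(8k)$. Our potential function is

$$\Phi=\beta\Delta+\sum_c\phi(g_c).$$

The return edge $t\to s$ has exact and stored price $-\beta$. The exact prices are then the derivatives of $\Phi$ under pushes. We write $\mathrm{price}(\psi)$ for the total stored price of a flow.

**Lemma 3.3.** *Suppose that an admissible cut exists and that $\partial\psi$ is supported on the representatives. Then there is a flow $\psi'$ with $\partial\psi'=\partial\psi$, $\mathrm{price}(\psi')=\mathrm{price}(\psi)$ and $\|\psi'\|\le2\|\psi\|^\circ$.*

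### 3.3 Anchors

As $\theta$ grows, $x_c$ moves with a velocity $z_c$, which we call its *anchor*. An anchor must satisfy $z_c(c)=0$ and $\zeta_c:=f_c-z_c\ge0$ on $\mathcal L_c$. Adding $\nu$ to $\theta$ and $\nu z_c$ to $x_c$ therefore raises the slacks by $\nu\zeta_c$. This motion is implicit: the algorithm applies it when it next refreshes $c$.

The *rest anchor* $z_c^0$ is a greedy vector of $f_c$ on $\mathcal L_c$. It is recomputed only when $\mathcal L_c$ changes. Define

$$\sigma_c=\sum_{(u,v)\text{ open}}(f_c-z_c^0)[u,v].$$

By Lemma 2.1, $0\le f_c-z^0_c\le\sigma_c$ on $\mathcal L_c$. So $\sigma_c$ measures how far $f_c$ is from being modular on its current lattice.

**Lemma 3.4.** *If $\theta>0$, then $O(k)$ local minimizations yield an anchor $z_c=(x_c+y)/\theta$ with $\theta\zeta_c\le g_c$. Here $\|y\|_1\le2\rho_c$, and the entries of $y$ are integer combinations of values of $\theta f_c-x_c$.*

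The algorithm works in *phases*. In a phase that starts at scale $\theta_0$ we have $\theta=\theta_0(1+\tau)$, where $\tau$ runs from 0 to $\epsilon$. A refresh declares $c$ *active* if $\theta_0\sigma_c\ge\eta$, and gives it the anchor of Lemma 3.4. Otherwise $c$ is *dormant* and gets its rest anchor.

For example, consider a clique $\{u,v\}$ that models an arc of capacity $w$. Initially $\sigma_c=w$, and the clique is dormant until $\theta w$ reaches about $\eta$. Its two slacks sum to more than $\theta w$. So a refresh with $\theta w>2U$ makes an arc abundant, after which $\mathcal L_c$ is a chain and $\sigma_c=0$. The clique is therefore active for only $O(J)$ doublings of $\theta$, whatever the value of $w$.

### 3.4 Dynamic Graph Tools

A *forest over a graph* is a forest whose nodes are mapped to vertices of the graph. A forest edge whose ends have different images is a *copy* of a graph edge joining those images, and inherits its length and price. Other forest edges have length and price 0.

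We use three published results. In (A) and (B), the graph has $O(M)$ edges and bounded degree, and its lengths and prices have $O(\log M)$ bits. It undergoes polynomially many edge insertions and deletions. Each structure is deterministic and explicitly maintains a forest over the graph, with at most $\gamma_0=M^{o(1)}$ copies of any edge. It takes $M\gamma_0$ time to initialize and $\gamma_0$ amortized time per update.

**(A) Minimum ratio cycles** [16, Section 3]. Suppose that the minimum $\varrho$ of $\mathrm{price}(\psi)/\|\psi\|$ over nonzero circulations is negative. Then the structure supplies a closed walk whose ratio of price to length is at most $\varrho/\gamma_0$. The walk consists of at most $\gamma_0$ forest paths and single edges.

**(B) Neighborhood covers** [16, Theorem 4.1]. Given a parameter $D$, the structure maintains a set of marked forest nodes. Every ball of radius $D/\gamma_0$ lies in the image of the marked nodes of one tree. Marked nodes of one tree are within forest distance $\gamma_0D$. Each vertex has at most $\gamma_0$ preimages.

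**(C) Minimum cost flow** [7]. On a graph with $m'$ arcs and integral data, an exact integral minimum cost flow can be found deterministically in time $m'^{1+o(1)}$ times a polynomial in the bit length of the numbers.

To apply (A) and (B) to $G$, replace each vertex by a path with one node per incident edge. Give the path edges price 0 and positive lengths that total at most $N^{-3}$. This changes distances and cycle ratios by constant factors only.

Run (B) for the $O(J)$ relevant powers of two $D$, and call the union of the forests the *cover forest*. The *portals* of a vertex are the preimages of one fixed node of its path. We obtain a number $\gamma=m^{o(1)}$, which we take to be at least $8J$, with these properties:

- Statement (A) holds for $G$ with $\gamma$ in place of $\gamma_0$.
- In the cover forest, each edge has at most $\gamma$ copies and each vertex has at most $\gamma$ portals.
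- Any two vertices $u,v$ have portals joined by a forest path of length at most $\gamma\operatorname{dist}_G(u,v)$.

We update an edge by deleting and reinserting it, which removes all its old copies.

The remaining parameters are

$$d=\Big\lceil\sqrt{\log M/\log\gamma}\,\Big\rceil,\qquad \Gamma=2(1+\gamma)^{d+1},\qquad \Lambda=(8J)^d,\qquad \kappa=\frac1{24Q\Gamma\Lambda}.$$

The numbers $\Gamma$, $\Lambda$ and $M^{1/d}$ are $m^{o(1)}$. By Lemma 3.1(3), we can choose a power of two $\epsilon=\Theta(\kappa/(k^4\gamma))$ such that

$$|g_c-\bar g_c|\le3k^2\epsilon\,\bar g_c\ \Longrightarrow\ \text{exact and stored prices in $c$ differ by at most }\frac{\kappa\ell_e}{4\gamma}.\tag{6}$$

## 4 Scale Growth and Transshipment Cost

Let $\alpha_c=2$ if $c$ is active and $\alpha_c=2\eta$ if it is dormant. A state is *sound* if the following hold.

- **(S1)** All minimum cuts are admissible, $\|\mathrm{err}\|_1\le1$, and $\rho_c\le U$ for all $c$.
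- **(S2)** $|g_c-\bar g_c|\le2k^2\epsilon\,\bar g_c$ on $\mathcal L_c$ for all $c$.
- **(S3)** $\theta\zeta_c\le\alpha_c\bar g_c$ on $\mathcal L_c$ for all $c$.

Moving along the anchors violates conservation at the rate $b=\sum_cz_c$. Imbalance inside a class can be repaired on free edges, so only the class totals $b(X)$ matter.

**Lemma 4.1.** *In a sound state, $\theta\sigma_c\le N^3$ for every clique, and $\sum_X\theta|b(X)|\le N^3$, where $X$ ranges over the classes.*

Let $\hat b$ place $\theta_0b(X)$ on the representative of each class $X$. The *demand* $\tilde b$ is obtained by rounding each entry of $\hat b$ other than that of $s$ toward zero to a multiple of $\eta$. The entry of $s$ is then set to make the sum zero. Thus $\|\hat b-\tilde b\|_1\le2\eta M$. By Lemma 4.1, each rounding takes $O(J)$ comparisons. Define

$$\mathrm{opt}=1+\min\{\|\psi\|:\partial\psi=-\tilde b\}.$$

Routing on a spanning tree shows that $1\le\mathrm{opt}\le N^4$ in a sound state.

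Apart from refreshes, the algorithm has three moves.

**Corrector step.** Suppose that (A) supplies a walk with ratio at most $-\kappa/\gamma$. Push around it an amount that is a power of two and whose product with the length of the walk lies in $(\epsilon/2,\epsilon]$.

A set separating the ends of $e$ has $\bar g_c(S)\ge w_e\geq 1/\ell_e$. Hence a push of norm at most $\epsilon$ changes each slack by at most $\epsilon\bar g_c$. In a sound state, (6) therefore applies throughout the push, and $\Phi$ falls by at least $\kappa\epsilon/(4\gamma)$.

If no such walk is supplied, we call the state *centered*. By (A), a centered state satisfies

$$|\mathrm{price}(\psi)|\le\kappa\|\psi\|\quad\text{for every circulation }\psi.\tag{7}$$

**Predictor step.** This move is made in a centered state. It uses a flow $\xi$ with $\partial\xi=-\tilde b$ and a number $L\ge\|\xi\|$, both supplied by Section 5. Let $\delta$ be the largest power of two with $\delta(1+L)\le\epsilon$, reduced if necessary so that $\tau+\delta\le\epsilon$. Let $\xi^0$ be a flow on free edges with $\partial\xi^0=\hat b-\theta_0b$; it is never computed.

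The step pushes $\delta(\xi+\xi^0)$. It then increases $\tau$ by $\delta$ and adds $\delta\theta_0z_c$ to every $x_c$. It changes $\mathrm{err}$ by $\delta(\hat b-\tilde b)$.

**Jump.** Let $\mu$ be the largest of all the numbers $\sigma_c$ and $|b(X)|$. If $\mu>0$ and $\theta\mu<\eta$, then every clique is dormant. A jump raises $\theta$ to $\eta/\mu$ and moves all $x_c$ along their anchors. The resulting imbalance is pushed to the representatives on free edges.

A jump changes $\mathrm{err}$ by at most $\eta M$ in the 1-norm. By (3), it raises $\Delta$ by at most $2\eta M\le1/N$. Slacks do not fall, so $\Phi$ rises by at most $1/N$.

The following estimate is the core of the analysis. Its leading positive term counts only the active cliques.

**Lemma 4.2.** *In a sound, centered state with $a$ active cliques, a predictor step increases $\Phi$ by at most*

$$\delta\Big(2Q(a+1)-\frac{\mathrm{opt}}{4Q}+2\kappa L\Big).$$

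Since $\kappa$ is very small, a poor routing $\xi$ does little harm. It suffices that $L$ be close to $\mathrm{opt}$ in a small fraction of the steps.

## 5 Routing a Changing Demand

### 5.1 Segments and Layers

For $A\subseteq V$, take the minimal subforest of the cover forest that connects the portals of $A$ within each tree. Split it at these portals and at its branching nodes. This gives $O(\gamma|A|)$ edge-disjoint paths, called *segments*. Dynamic trees [21] find and label them in polylogarithmic time each (see [18, Section 1.3]).

Regard each segment as a single edge between the images of its ends, with the length of the path. The resulting graph $H(A)$ preserves distances between vertices of $A$ within a factor $\gamma$. A flow in $H(A)$ induces a flow in $G$ whose norm is at most its cost.

The predictor steps of a phase are grouped into *rounds*. Suppose that $\tilde b$ has $n_0$ nonzero entries at the first step of a round. Put $K=\max(8J,\lceil n_0^{1/d}\rceil)$, so that

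$$K=m^{o(1)},\qquad n_0\le K^d\le\Lambda(1+n_0).\tag{8}$$

The round has $K^d$ steps, unless the phase ends first. It is *complete* if it makes all its steps without ending the phase.

Divide the round into $K$ equal *windows* of level 1, each of these into $K$ windows of level 2, and so on. Windows of level $d$ are single steps. Give each of them one child of level $d+1$, consisting of the same step. Write $I^-$ for the sibling just before a window $I$, if there is one.

The flow $\xi$ is a sum of $d+1$ *layers*, each a flow on segments. When a forest edge is deleted, the segments through it are dropped from their layers. There is at most one such segment per layer. Surviving segments keep their lengths.

At the first step of a window $I$ of level $i$, we discard layers $i,\dots,d+1$ and build layer $i$ as follows. Levels are handled in increasing order.

1. Let $R_i=-\tilde b-\partial(\text{sum of the surviving layers }1,\dots,i-1)$.
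2. If $I^-$ exists, let $T$ consist of the ends of all edges updated since the first step of $I^-$, and of all vertices at which $\tilde b$ has changed since then. Otherwise let $T=\emptyset$.
3. Use (C) to find a cheapest flow in $H(T\cup\operatorname{supp}R_i)$ whose net outflow equals $R_i$ outside $T$. Let $L_i$ be its cost.

Layer $d+1$ has $T=\emptyset$, so $\partial\xi=-\tilde b$ at every step. We set $L=\sum_iL_i$.

The exempt set $T$ lets a layer compete with the best routing at any step of the preceding window. This removes the need to detect that a layer has become poor.

**Lemma 5.1.** *Suppose that all states are sound. In a complete round, at least a $1/\Lambda$ fraction of the steps satisfy $1+L\le\Gamma\cdot\mathrm{opt}$. In any round, building the layers takes time $m^{o(1)}(K^d+Y)$, where $Y$ counts the edge updates, forest edge deletions and changes to entries of $\tilde b$ during the round.*

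### 5.2 Recording the Flow

The *traffic* of a nonfree edge $e$ is $\ell_e$ times the total absolute amount pushed over it and its copies since its clique was last refreshed. Each corrector or predictor step creates at most $\epsilon$ traffic in total. The next lemma adapts the detection technique of [6], [16]; see also [22].

**Lemma 5.2.** *Pushes can be recorded, and edges reported, in amortized time $m^{o(1)}$ per step, per segment created, per edge update and per forest change, with these guarantees.*

1. *A reported edge has traffic at least $\epsilon/\gamma$.*
2. *When no report is pending, every nonfree edge has traffic at most $4\epsilon$.*
3. *A refresh can read the exact net flow on each nonfree edge of its clique.*

## 6 The Algorithm

### 6.1 Description

**Algorithm 1** Refresh($c$)

```
1: Bring x_c up to date, and reset the traffic of the edges of c;
2: if some proper set in L_c has slack below 1 then ρ_c ← ρ_c + 1;
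3: while some open pair (u,v) has g_c[u,v] > U do make (u,v) abundant;
4: Record ḡ_c; compute σ_c, the status of c and its anchor;
5: Update the lengths and stored prices of the edges of c;
6: Update the classes, their totals b(X) and the demand;
```

**Algorithm 2** Minimization

```
 1: θ, θ_0, λ ← 0; for all c: x_c ← 0, ρ_c ← 1, Refresh(c);
 2: loop
 3:     if μ = 0 then return the abundant arcs;
 4:     if θμ < η then make a jump;
 5:     θ_0 ← θ; τ ← 0;                              (a phase starts)
 6:     Recompute the demand; refresh every c with θ_0 σ_c ≥ η;
 7:     while τ < ε do
 8:         if the state is not centered then make a corrector step;
 9:         else make a predictor step, and discard all layers
                 if it ends the round or the phase;
10:         while some edge is reported do refresh its clique;
```

The classes are kept in a union-find structure. The numbers $\sigma_c$ and $|b(X)|$ are kept in priority queues. Lines 3 to 6 therefore visit only the cliques and classes that pass the threshold $\eta$.

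An *event* is a refresh, a jump, or a corrector or predictor step. We analyze the first $N$ events, and then show that the algorithm stops before using them all.

**Lemma 6.1.** *After initialization, the state is sound throughout the first $N$ events. No refresh increases $\Phi$.*

Call a clique *busy* in a phase if $\theta_0\sigma_c\ge\eta$ at line 5, or if its lattice changes during the phase. Only busy cliques can be active or change their anchors. Let $a_j$ be the number of busy cliques in phase $j$. Let $n_j$ be the number of classes with $\theta_0|b(X)|\ge\eta$ at line 5 of that phase.

**Lemma 6.2.** *During the first $N$ events, $\sum_j(a_j+n_j)=O(k^3mJ^2/\epsilon^2)$, and every phase has $a_j+n_j\ge1$. Throughout phase $j$, the demand has at most $1+n_j+ka_j$ nonzero entries.*

### 6.2 Correctness and Complexity Analysis

We now prove Theorem 1.1. Call a quantity *small* if it is $k^{O(1)}m^{1+o(1)}$, with an exponent of $k$ that does not depend on $C$. Note that $Q$, $1/\kappa$ and $1/\epsilon$ are at most $k^7m^{o(1)}$.

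**Number of events.** Consider at most the first $N$ events. By Lemma 6.2, the numbers of phases and jumps are small. Each phase has at most one incomplete round. By (8) and Lemma 6.2, the sum of $K^d$ over the incomplete rounds is small.

Split the bound of Lemma 4.2 into two parts. The terms $2\delta Q(a+1)$ sum to at most $2\epsilon Q\sum_j(a_j+1)$, which is small. The remaining part is

$$\delta\Big(2\kappa L-\frac{\mathrm{opt}}{4Q}\Big).\tag{9}$$

This is at most $2\kappa\epsilon$ in every step, so its sum over the incomplete rounds is small.

In a complete round no step is shortened, so $\delta(1+L)>\epsilon/2$. By Lemma 5.1, at least a $1/\Lambda$ fraction of its steps have $\delta\cdot\mathrm{opt}\ge\epsilon/(2\Gamma)$. The average of (9) over the round is therefore at most

$$2\kappa\epsilon-\frac{\epsilon}{8Q\Gamma\Lambda}=-\kappa\epsilon .$$

Each corrector step lowers $\Phi$ by at least $\kappa\epsilon/(4\gamma)$. Refreshes do not raise $\Phi$, and jumps raise it by at most 1 in total. Initially $\Phi\le mQ$, and $\Phi\ge-1$ at all times by Lemma 2.2. It follows that the total number of steps is small.

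Each refresh in line 10 erases at least $\epsilon/\gamma$ traffic, so there are at most $\gamma$ of them per step on average. The other refreshes number at most $m+\sum_ja_j$.

The number of events is thus at most $k^{C_0}m^{1+o(1)}$ for an absolute constant $C_0$. Fix $C\ge C_0+2$, large enough also for the finitely many comparisons between $N$ and fixed powers of $M$ made in this paper. For large $m$ the count is then less than $N$. So the algorithm stops within its first $N$ events.

**Running time.** A refresh makes $k^{O(1)}m^{o(1)}$ local minimizations, $O(k^2)$ edge updates and $O(k)$ changes to the demand. Hence (A) and (B) take small total time, which also bounds the number of forest changes. Lemma 6.2 bounds the work of recomputing the demand in line 6. Lemmas 5.1 and 5.2 bound the rest.

**Optimality.** At termination $\mu=0$. Every clique then has its rest anchor, and $f_c=z_c$ on $\mathcal L_c$. Hence $F(S)=b(S)$ for every admissible cut $S$.

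No free gadget edge crosses an admissible cut. So deleting the return edge splits the class of $s$ into a part $X_s\subseteq S$ and a part disjoint from $S$. Every other class $X$ lies inside or outside $S$, and has $b(X)=0$. Thus all admissible cuts have the same value $b(X_s)$.

By (S1), every minimum cut is admissible. The admissible cuts are therefore exactly the minimum cuts, and the abundant arcs form the required digraph. The pixels reachable from $s$ in it give an optimal labeling.

**Size of the numbers.** Lengths, stored prices, demands, recorded flows and $\tau$ are dyadic numbers with polylogarithmically many bits.

At a jump all anchors are rest anchors, so $\mu$ is an integer combination of input values with polynomially bounded coefficients. Every positive value of $\theta$ has the form $(\eta/\mu)(1+\epsilon)^i(1+\tau)$ with such a $\mu$ and $i\le N$. It therefore has polynomial size.

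Take a common denominator of the input values that are read, and extend it to one of the stored $x_c$ and $z_c$. By Lemma 3.4, a refresh multiplies it only by numerators and denominators of two values of $\theta$, and by a power of two of polylogarithmic size.

Between refreshes, the stored $\|x_c\|_\infty$ at most doubles, up to an additive term bounded by a number of polynomial size. There are fewer than $N$ refreshes, so all sizes stay polynomial. The local minimizations are themselves strongly polynomial. This proves Theorem 1.1. ∎

## 7 Conclusion

Exact 2-label inference with submodular cliques of size $m^{o(1)}$ takes almost-linear time, whatever the magnitudes of the potentials. For larger cliques the additional factor is polynomial in $k$.

We have not optimized the exponent of $k$, and the subpolynomial factors inherited from the dynamic graph structures are large. We therefore make no claim of practical speed over Generic Cuts. For fixed $k$ and polynomially bounded integer potentials, the randomized combination of [5] and [8] has a smaller overhead. Reducing these factors, and recovering an exact dual solution within the same bound, remain to be done.

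## References

[1] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari, "Generalized flows for optimal inference in higher order MRF-MAP," *TPAMI*, 2015.

[2] V. Kolmogorov, "Minimizing a sum of submodular functions," *Discrete Appl. Math.*, vol. 160, 2012.

[3] A. Fix, T. Joachims, S. Park, and R. Zabih, "Structured learning of sum-of-submodular higher order energy functions," in *ICCV*, 2013.

[4] A. Ene, H. L. Nguyen, and L. A. Végh, "Decomposable submodular function minimization: discrete and continuous," in *NIPS*, 2017.

[5] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, "Decomposable submodular function minimization via maximum flow," in *ICML*, 2021.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *FOCS*, 2022.

[7] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," in *FOCS*, 2023.

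[8] A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496, 2026.

[9] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Comb. Theory Ser. B*, vol. 80, 2000.

[10] S. Iwata, L. Fleischer, and S. Fujishige, "A combinatorial strongly polynomial algorithm for minimizing submodular functions," *J. ACM*, vol. 48, 2001.

[11] A. Ene and H. L. Nguyen, "A faster strongly polynomial time algorithm for submodular function minimization," arXiv:2610.25403, 2026.

[12] J. B. Orlin, "Max flows in O(nm) time, or better," in *STOC*, 2013.

[13] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, "From incremental transitive cover to strongly polynomial maximum flow," arXiv:2510.20368, 2025.

[14] A. Karczmarz and P. Pilarski, "Strongly polynomial parallel maximum flow revisited," arXiv:2608.12171, 2026.

[15] S. Živný, D. A. Cohen, and P. G. Jeavons, "The expressive power of binary submodular functions," *Discrete Appl. Math.*, vol. 157, 2009.

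[16] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg, "Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow," in *STOC*, 2024. Numbering follows arXiv:2311.18295.

[17] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, "On the approximation of submodular functions," arXiv:1304.4948, 2013.

[18] R. Kyng, S. Meierhans, and M. Probst Gutenberg, "A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications," in *STOC*, 2024. Numbering follows arXiv:2311.06402.

[19] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[20] F. Bach, "Learning with submodular functions: a convex optimization perspective," *Found. Trends Mach. Learn.*, vol. 6, 2013.

[21] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

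[22] B. Cui, H. Li, X. Miao, and H. Wang, "Partially dynamic single-source shortest paths in almost-linear time," arXiv:2610.07468, 2026.

[23] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

## Appendix

### Proof of Lemma 2.1

Let $S_{uv}$ attain $h[u,v]$. Then $S=\bigcup_{u\in S}\bigcap_{v\in c\setminus S}S_{uv}$. Since $h$ is nonnegative and submodular, both $h(A\cup B)$ and $h(A\cap B)$ are at most $h(A)+h(B)$. Apply this repeatedly. ∎

### Proof of Lemma 2.2

Let $S^*$ be a minimum cut. The term of $c$ in (3) is at least $g_c(S^*\cap c)$, which is nonnegative. Hence $0\le g_c(S^*\cap c)\le\Delta+1$ for every $c$. Both claims follow. ∎

### Proof of Lemma 3.1

1) Expression (5) lies in $[0,1]$. It does not increase when slacks rise or sets are removed.

Suppose that $g(S)<1$ for a proper $S$. Take $u\in S$, $v\notin S$, $r=4$ and $\omega\le1/(2k)$. The inner maximum in (5) is at least $1/4$, and adding 1 to $\rho_c$ lowers it by exactly $1/4$. Integration gives a decrease of at least $1/(8k)$.

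2) We use a perturbed form of Topkis's monotonicity argument [23]. Fix $u,v,r$. Put $P(S)=1-g(S)/r$ on the sets allowed in (5), and $P(\emptyset)=0$. These sets and $\emptyset$ form a lattice on which $P$ is supermodular.

Define $P'$ in the same way from a slack function $g'$ within a factor $1+\delta\le2$ of $g$. Then $|P(S)-P'(S)|\le2\delta$ whenever $P(S)\ge-1$.

Let $A$ maximize $P(S)-\omega|S|$, and let $B$ maximize $P'(S)-\omega'|S|$. Then

$$P(A\cup B)-P(B)\ge P(A)-P(A\cap B)\ge\omega|A\setminus B|,$$
$$P'(A\cup B)-P'(B)\le\omega'|A\setminus B|.$$

Since $P'(B)\ge0$, we have $P(B)\ge-1$, and hence $P(A\cup B)\ge-1$. Subtracting the two inequalities gives $(\omega-\omega')|A\setminus B|\le4\delta$. Therefore

$$\omega>\omega'+4\delta\ \Longrightarrow\ A\subseteq B.\tag{10}$$

Take $g'=g$ and $\delta=0$. By (10), each element has a threshold in $[0,1]$ such that it lies in every maximizer for smaller $\omega$ and in none for larger $\omega$. So the maximizer is unique for all but at most $k$ values of $\omega$. Expression (5) is Lipschitz in $x_c$, so we may differentiate under the integral. This gives the gradient $\pi$.

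3) The entries of $\int_0^1\mathbf 1_{S_{uvr}(\omega)}d\omega$ are the thresholds. By (10) and symmetry, they change by at most $4\delta$ between $\bar g_c$ and $g_c$. Averaging over the grid changes them by at most $\epsilon$.

A nonempty maximizer has slack at most $r$. It can therefore separate the ends of $e$ only if $r\ge w_e$ in the case of $\bar g_c$, and only if $r\ge w_e/2$ in the case of $g_c$. The sums of $1/r$ over these two ranges are at most $2\ell_e$ and $4\ell_e$. There are at most $k^2$ open pairs.

Hence the stored price is at most $2k^2\ell_e\le2k^2$ in absolute value. The two prices differ by at most $k^2(8\delta\cdot4\ell_e+2\epsilon\cdot2\ell_e)$. ∎

### Proof of Lemma 3.2

Write $g=\bar g_c$. The function $h=\alpha g-y$ is nonnegative and submodular on $\mathcal L_c$. Put

$$Z=\sum_{(u,v)\text{ open}}\Big(\alpha+\frac{h[u,v]}{g[u,v]}\Big).$$

*The gradient.* A nonempty maximizer $S$ of (5) has $g(S)\le r$, so $y(S)/r\le\alpha-h[u,v]/r$. An empty maximizer contributes 0.

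By (4), each open pair has an $r\in\mathcal R$ with $2g[u,v]\le r<4g[u,v]$. For this $r$, the maximizer is nonempty whenever $\omega<1/(2k)$. Hence

$$\langle\pi(g),y\rangle\le\alpha k^2|\mathcal R|-\frac1{8k}\sum_{(u,v)\text{ open}}\frac{h[u,v]}{g[u,v]}\le Q\alpha-\frac Z{8k}.\tag{11}$$

*The flow.* For a proper $S\in\mathcal L_c$, apply Lemma 2.1 to $g$ and to $h$. This gives

$$|y(S)|\le\alpha g(S)+h(S)\le Z\max_{u\in S,\,v\in c\setminus S}g[u,v].\tag{12}$$

Fix a finite $w>0$, and write $u\to v$ if $u=v$ or $g[u,v]>w$. This relation is transitive, because a set that contains $u$ and omits $v'$ separates either $(u,v)$ or $(v,v')$.

The relation includes the abundant arcs, so its closed sets lie in $\mathcal L_c$. By (12), they satisfy $|y(S)|\le Zw$. Each strong component $X$ of the relation is the difference of two nested closed sets, so $|y(X)|\le2Zw$.

Let $\psi$ route $y$ on a maximum spanning tree of the gadget with respect to the widths. Consider a tree edge of finite width $w$. Every gadget edge across its fundamental cut has width at most $w$. So each side of that cut is a union of strong components for this $w$.

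The tree edge therefore carries at most $2kZw$, and its length is at most $2/w$. Summing over the tree gives $\|\psi\|^\circ\le4k^2Z$. Substituting in (11) proves the lemma. ∎

### Proof of Lemma 3.3

The return edge is the only free edge that crosses an admissible cut. It therefore lies on no cycle of free edges, and all such cycles have price 0.

Choose a spanning tree of free edges in each class. Cancel the flow on the other free edges along their fundamental cycles, and call the result $\psi'$.

Each tree edge has a side that does not contain the representative. Its flow equals the net flow into that side on nonfree edges, which is at most $U\|\psi\|^\circ$ in absolute value. So the free edges contribute at most $MN^{-3}U\|\psi\|^\circ\le\|\psi\|^\circ$ to $\|\psi'\|$. ∎

### Proof of Lemma 3.4

Let $h=\theta f_c-x_c$, so that $h\ge-\rho_c$ on $\mathcal L_c$. The function

$$h^\circ(S)=\min\{h(S'):S'\in\mathcal L_c,\ S'\subseteq S\}$$

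is submodular and nonincreasing, with $h^\circ(\emptyset)=0$ and $h^\circ\le h$. Its greedy vector $y$ is therefore nonpositive, has sum at least $-\rho_c$, and satisfies $y\le h$ on $\mathcal L_c$.

For each $v\in c$ in turn, raise $y_v$ by $\min\{h(S)-y(S):v\in S\in\mathcal L_c\}$. This preserves $y\le h$, and afterwards every element lies in a tight set. Unions of tight sets are tight, so $y(c)=h(c)=0$.

The negative entries of $y$ still sum to at least $-\rho_c$. Hence $\|y\|_1\le2\rho_c$, and for proper $S\in\mathcal L_c$,

$$0\le\theta\zeta_c(S)=h(S)-y(S)\le h(S)+\rho_c=g_c(S).\qquad∎$$

### Proof of Lemma 4.1

By (4) and Lemma 2.1, $\bar g_c\le k^2U/4$. Let $h=\theta f_c-x_c$. Soundness gives $|h|\le k^2U$ and $0\le\theta\zeta_c\le k^2U$ on $\mathcal L_c$.

On the chain that defines $z_c^0$, we have $\theta z_c^0-x_c=h$. So $|(\theta z_c^0-x_c)(B)|\le2k^2U$ for each block $B$. It follows that $\theta(f_c-z_c^0)\le3k^3U$ on $\mathcal L_c$, and $\theta\sigma_c\le3k^5U\le N^3$.

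For the current anchor, $\theta z_c-x_c=h-\theta\zeta_c$ on $\mathcal L_c$. So $|(\theta z_c-x_c)(B)|\le4k^2U$ for each block $B$. A class $X$ meets each clique in a union of blocks, and $\chi(X)=0$. Therefore

$$\theta b(X)=\sum_c(\theta z_c-x_c)(X\cap c)+\mathrm{err}(X).$$

Summing absolute values over the classes gives at most $4k^3mU+1\le N^3$. ∎

### Proof of Lemma 4.2

The push has norm at most $\epsilon$ on the nonfree edges, so (6) applies throughout it. The motion along the anchors does not increase any barrier, and it adds $\delta\theta_0F^*$ to $\Delta$. The increase of $\Phi$ is therefore at most

$$\delta\big(\beta\theta_0F^*+\mathrm{price}(\xi+\xi^0)+\kappa L\big).\tag{13}$$

We compare $\xi+\xi^0$ with a flow built from the optimal dual solution (2). Put $y_c=\theta_0(x_c^*-z_c)$. By (2) and (S3), $y_c(c)=0$ and $y_c\le\theta_0\zeta_c\le\alpha_c\bar g_c$ on $\mathcal L_c$.

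Let $\psi^*$ be the sum of the flows that Lemma 3.2 gives for the $y_c$, together with $\theta_0F^*$ units on the return edge. By (2), $\partial\psi^*=-\theta_0b$. Put $Z=\|\psi^*\|^\circ$. Since $\sum_c\alpha_c\le2a+1$, Lemma 3.2 and (6) give

$$\mathrm{price}(\psi^*)\le-\beta\theta_0F^*+Q(2a+1)-Z/Q+\kappa Z.\tag{14}$$

Let $\psi^1$ route $\hat b-\tilde b$ on a spanning tree of $G$. Its entries are at most $2\eta M$ in absolute value, so $\|\psi^1\|\le1$ and $|\mathrm{price}(\psi^1)|\le1$.

The flow $\psi^*-\xi^0+\psi^1$ has net outflow $-\tilde b$. By Lemma 3.3, some flow $\psi'$ has the same outflow and price, and $\|\psi'\|\le2Z+2$. In particular,

$$\mathrm{opt}\le2Z+3.\tag{15}$$

Apply (7) to the circulation $\xi-\psi'$. This gives

$$\mathrm{price}(\xi+\xi^0)\le\mathrm{price}(\psi^*)+1+\kappa(L+2Z+2).$$

Combine this with (14), and use $3\kappa\le1/(2Q)$. The bracket in (13) is then at most

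$$Q(2a+1)+2-\frac Z{2Q}+2\kappa L.$$

By (15), this is at most $2Q(a+1)-\mathrm{opt}/(4Q)+2\kappa L$. ∎

### Proof of Lemma 5.1

*Cost of a layer.* For a window $I$, let $o(I)$ be the minimum of $\mathrm{opt}$ over its steps. Suppose that $I$ has level $i$ and that $I^-$ exists.

Take an optimal routing at the step that attains $o(I^-)$. Erase its flow on all edges updated since the first step of $I^-$. What remains has current norm at most $o(I^-)$, and outside $T$ its net outflow is the current $-\tilde b$.

Subtract the surviving layers $1,\dots,i-1$. The result has net outflow $R_i$ outside $T$. It decomposes into cycles and into paths between vertices of $T\cup\operatorname{supp}R_i$. Rerouting the paths in $H(T\cup\operatorname{supp}R_i)$ shows that

$$L_i\le\gamma\big(o(I^-)+L_1+\dots+L_{i-1}\big).\tag{16}$$

The same argument with the current optimal routing gives $L_{d+1}\le\gamma(\mathrm{opt}+L_1+\dots+L_d)$.

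*Good steps.* Call $I$ *good* if $I^-$ exists and $o(I^-)\le2o(I)$. All values of $o$ lie in $[1,2^{4J}]$. So any $4J$ consecutive siblings, none of them the first, include a good one. In a complete round, each window of level below $d$, and the round itself, therefore has at least $\lfloor(K-1)/(4J)\rfloor\ge K/(8J)$ good children.

Hence at least $K^d/\Lambda$ steps have good windows at all levels $1,\dots,d$. At such a step, $o(I^-)\le2\,\mathrm{opt}$ at every level. Induction on (16) gives $2\,\mathrm{opt}+L\le2(1+\gamma)^{d+1}\mathrm{opt}$, and so $1+L\le\Gamma\cdot\mathrm{opt}$.

*Time.* We keep each $R_i$ as a sparse vector. All flows are multiples of $\eta$, and no segment of layer $i$ carries more than the value of $\|R_i\|_1$ when the layer was built. Magnitudes thus grow by a factor $M^{O(1)}$ per level, and all numbers have $O(d\log M)$ bits. In step 3 we merge $T$ into one vertex and apply (C). A build therefore takes time $m^{o(1)}(1+|T|+|\operatorname{supp}R_i|)$.

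Call the items counted by $Y$ *changes*. Level 1 has at most $K$ builds, each with $|T|+|\operatorname{supp}R_1|=O(n_0+Y)$.

For $i\ge2$, let $I'$ be the parent window. Just after layer $i-1$ was built, $R_i$ was supported on the exempt set of that layer. Each later change adds $O(d)$ vertices to the support. So $|T|+|\operatorname{supp}R_i|$ is $O(d)$ times the number of changes since the first step of $(I')^-$, or of $I'$ if it has no earlier sibling.

Each change is thus charged to at most $2K$ builds per level. There are $O(K^d)$ builds in all, and (8) gives the bound. ∎

### Proof of Lemma 5.2

Store both forests in dynamic trees. Each copy of a nonfree edge holds a signed flow and a total absolute flow. Each nonfree edge of $G$ also has explicit counters for these two quantities. When a copy is deleted, its values move to the counters.

A corrector step makes at most $\gamma$ path or counter updates. A predictor step only advances $\tau$, and each segment accrues flow implicitly at its fixed rate.

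A segment writes its accrued flow to its forest path when it is dropped or discarded. It also does so after any step at which the absolute accrued amount, times the length of the segment, is at least $\epsilon/(\gamma(d+1))$. A priority queue on the due values of $\tau$ finds these segments. Since $\delta L\le\epsilon$, there are on average at most $\gamma(d+1)$ writes of the second kind per step.

Report an edge when the traffic written on one of its copies reaches $\epsilon/\gamma$, or when the traffic on its counter reaches $\epsilon$. The first condition is detected by path minimum queries on $\epsilon/(\gamma\ell_e)$ minus the absolute flow. Each detection is charged to the traffic that caused it. This proves claim 1.

An unreported edge has at most $\epsilon$ traffic on its counter and at most $\epsilon$ in each of the two forests. Its copies lie on segments at most $\gamma(d+1)$ times, so its unwritten traffic is at most $\epsilon$. This proves claim 2.

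A refresh first drops the segments through the copies of the edges of its clique, which writes their flow. It then sums and resets those copies and counters, and withdraws any pending reports for these edges. This proves claim 3. ∎

### Proof of Lemma 6.1

We use induction on the events. After line 1 all proper sets have slack 1, and the state is sound.

*Refreshes.* By (S2), proper sets have slack at least $1/2$. So lines 2 and 3 of Algorithm 1 establish (4). By Lemma 3.1(1), line 2 changes $\Phi$ by at most $\beta-1/(8k)\le0$, and line 3 does not increase $\Phi$.

*(S3).* Let $\bar\theta$ be the scale at the last refresh of $c$. An active clique is refreshed at the start of each phase, and no jump occurs while it is active. Hence $\theta\le(1+\epsilon)\bar\theta$. Lemma 3.4 then gives $\theta\zeta_c\le2\bar g_c$ and $(\theta-\bar\theta)\zeta_c\le\epsilon\bar g_c$.

A dormant clique has $\theta_0\sigma_c<\eta$ during lines 7 to 10, and $\theta\sigma_c\le\eta$ after a jump. So $\theta\zeta_c\le2\eta$ at all times. Since $\bar g_c\ge1$ on proper sets, this gives (S3). As $2\eta\le\epsilon$, it also gives $(\theta-\bar\theta)\zeta_c\le\epsilon\bar g_c$.

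*(S2).* A proper set $S\in\mathcal L_c$ separates the ends of at most $k^2/4$ edges of $c$. Each of them is nonfree and has $1/\ell_e\le\bar g_c(S)$. Before a step, each has traffic at most $4\epsilon$, and the step adds at most $\epsilon$ in total. Including the motion along the anchor, we get

$$|g_c-\bar g_c|\le(k^2+2)\epsilon\bar g_c\le2k^2\epsilon\bar g_c.$$

*(S1).* An event changes $\mathrm{err}$ by at most $2\eta M\le1/N$ in the 1-norm, and changes each $\rho_c$ by at most 1. Hence $\|\mathrm{err}\|_1\le1$ and $\rho_c\le N+1\le U$.

By Section 4, an event that starts in a sound state raises $\Phi$ by $O(Qm)$ at most. The barriers are nonnegative, so

$$\Delta\le\Phi/\beta=O(kQmN)<U-1.$$

By Lemma 2.2, each arc added in line 3 of Algorithm 1 keeps all minimum cuts admissible. ∎

### Proof of Lemma 6.2

At line 5 we have $\theta_0\mu\ge\eta$, so $a_j+n_j\ge1$.

From one phase to the next, $\theta_0$ grows by a factor of at least $1+\epsilon$. For a fixed number $y>0$, the product $\theta_0y$ therefore lies in $[\eta,N^3]$ for $O(J/\epsilon)$ phases.

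The lattice of a clique changes at most $k^2$ times, and $\sigma_c$ is constant between changes. By Lemma 4.1, each clique is busy in $O(k^2J/\epsilon)$ phases. Hence $\sum_ja_j=O(k^2mJ/\epsilon)$.

In phase $j$, a class that meets no busy clique keeps both its vertex set and its total $b(X)$. At any moment, at most $ka_j$ classes meet busy cliques. Allowing one more entry for $s$ gives the bound on the support of the demand.

It also follows that at most $|V|+k\sum_ja_j$ different pairs $(X,b(X))$ occur at line 5. By Lemma 4.1, each such pair is counted in $n_j$ for $O(J/\epsilon)$ phases. Hence $\sum_jn_j=O(k^3mJ^2/\epsilon^2)$. ∎
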